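# Multi-Objective Causal Bandits: A Direct Proof of the Minimal Intervention Space Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with several rewards, the causal graph determines which sets of variables are worth intervening on. Elahi, Ghasemi, and Kocaoglu (2026) characterize these possibly Pareto-optimal minimal intervention sets as the fixed points of an algorithm that repeatedly projects the graph. We give a shorter, self-contained proof in which every model is defined on the original graph. First, one independence observation shows that a policy on the algorithm's output can match any policy on its input. This replaces the do-calculus derivation. Second, we construct a model in which no other minimal intervention set matches the output. This replaces the transfer of models between projected graphs. The construction takes one paragraph when no reward is an ancestor of another. One perturbation lemma extends it to all graphs while keeping every reward binary.

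## 1 Introduction

Decisions in medicine and public policy are usually judged by several outcomes at once. Causal bandits represent such decisions as interventions on a known causal graph (Lattimore et al., 2016), so some actions can be discarded before learning starts. For one reward, Lee and Bareinboim (2018) determined which intervention sets can be optimal. Later work treats non-manipulable variables through latent projection (Lee and Bareinboim, 2019), as well as partially known graphs and counterfactual actions (Park and Lee, 2026). Bhatija et al. (2025) introduced possibly Pareto-optimal minimal intervention sets (PPOMISs) for several rewards.

The closest work is Elahi et al. (2026). They show that the criterion of Bhatija et al. admits too many sets, and they give an exact criterion in their Theorem 1. That theorem is our subject. Their necessity proof builds an auxiliary projection for each reward and verifies three applications of do-calculus. Their sufficiency proof uses a base case, two model constructions, transfers of models to and from projected graphs, a second algorithm, and an invariance lemma.

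The transfer back from a projected graph makes each removed variable encode its inputs injectively. A removed reward is binary and cannot always do this. For example, take $X_1,X_2\to Y_1\to Y_2,Y_3$. After $Y_1$ is projected out, the graph permits $Y_2=X_1$ and $Y_3=X_2$, which no binary $Y_1$ can realize. Our proof makes no such transfer and covers removed rewards directly.

Several ingredients come from earlier work. Relaying random bits along paths and comparing them at a reward appears in Lee and Bareinboim (2018), in Elahi et al. (2026), and in work on the value of information (van Merwijk et al., 2022; Carey et al., 2024). Obtaining a dependence from a nonzero polynomial is the method of Meek (1995). Lemma 1(a) and the policy in Proposition 1 appear in Steps 2 and 5 of the necessity proof of Elahi et al., and our minimality check simplifies their AND model. We prove all of these facts where we use them. Our contributions are as follows:

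- We prove necessity by showing that two interventions give each reward inputs with the same joint law.
- We prove sufficiency with one family of models on the original graph, allowing arbitrary dependencies among binary rewards.

## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on a finite set $\mathbf V$. A structural causal model (SCM) *conforms* to $\mathcal G$ if each variable is a function of its parents and of mutually independent exogenous variables, and two equations share an exogenous variable only if their vertices are joined by a bidirected edge. The rewards $\mathbf Y\subseteq\mathbf V$ are binary and cannot be intervened on. The other variables are discrete and, as in Elahi et al., their domains are part of the model.

A *policy on* $\mathbf Z\subseteq\mathbf V\setminus\mathbf Y$ draws $\mathbf z$ independently of the exogenous variables and applies $do(\mathbf Z=\mathbf z)$. Its *mean* is the vector of expected rewards. Vectors are compared coordinatewise. The graph $\mathcal G_{\overline{\mathbf Z}}$ is obtained by deleting all edges with an arrowhead in $\mathbf Z$.

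We draw noise explicitly. Each vertex has a private *latent* parent, and each bidirected edge is replaced by a latent parent of its two ends. The word "parent" otherwise refers to observed vertices. All paths are directed and have at least one edge. A path runs *through* $\mathbf R$ if all its interior vertices lie in $\mathbf R$. In that case its first vertex *reaches* its last through $\mathbf R$.

*Projecting out* $\mathbf R$ gives the graph on $\mathbf V\setminus\mathbf R$ in which

- $u\to v$ if $u$ reaches $v$ through $\mathbf R$, and
- $u\leftrightarrow v$ if some latent reaches both $u$ and $v$ through $\mathbf R$.

Projecting out two sets in succession is the same as projecting out their union. This standard fact follows by joining and splitting paths (see Evans, 2016, Theorem 4.10 of the arXiv version).

## 3 Characterizing Possibly Pareto-Optimal Minimal Intervention Sets

The two definitions and the algorithm below are those of Elahi et al. We use the full version of their algorithm, which allows rewards to be ancestors of other rewards.

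**Definition 1.** A set $\mathbf Z\subseteq\mathbf V\setminus\mathbf Y$ is a **minimal intervention set (MIS)** unless some $\mathbf Z'\subsetneq\mathbf Z$ has the following property: in every conforming SCM and for every $\mathbf z$, some $do(\mathbf Z'=\mathbf z')$ has mean at least that of $do(\mathbf Z=\mathbf z)$.

**Definition 2.** An MIS is a **PPOMIS** if, in some conforming SCM, some policy on it has a mean $\boldsymbol\mu$ such that no policy on any other MIS has mean $\ge\boldsymbol\mu$.

**Algorithm 1.** Apply the following rules alternately to the current graph until neither removes a vertex.

- *Confounding rule:* project out all vertices that are ancestors of a reward and share a bidirected edge with that reward.
- *Parent rule:* project out all rewards that are parents of a reward.

Return the set of parents of the remaining rewards. For an input graph $\mathcal Q$, denote this set by $\mathrm{PPOMIS}(\mathcal Q,\mathbf Y)$.

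Fix any $\mathbf W\subseteq\mathbf V\setminus\mathbf Y$ and run the algorithm on $\mathcal Q=\mathcal G_{\overline{\mathbf W}}$. Let $\mathbf X$ be its output and $\mathbf R$ the set of all removed vertices. The other observed vertices *survive*. From now on, paths are taken in $\mathcal Q$, and "reward" means any member of the original set $\mathbf Y$.

Suppose $v$ is removed, and let $\mathbf R_v$ be the set removed in strictly earlier steps. Depending on the rule used, one of the following holds:

1. A latent reaches a reward through $\mathbf R_v$, and another path from that latent to that reward has $v$ in its interior.
2. The vertex $v$ is a reward and reaches a reward through $\mathbf R_v$.

We call these removals of type 1 and type 2. Neither can apply to a vertex of $\mathbf W$, whose only incoming edge comes from its private latent. Hence $\mathbf R\cap\mathbf W=\emptyset$, and the edges into $\mathbf R\cup\mathbf Y$ are the same in $\mathcal G$ and $\mathcal Q$.

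**Lemma 1.**

(a) *Every removed vertex reaches a surviving reward through $\mathbf R$.*

(b) *If a latent reaches a reward $Y$ through $\mathbf R$, then every path from that latent to $Y$ runs through $\mathbf R$.*

(c) *$\mathbf X=\mathsf{pa}(\mathbf R\cup\mathbf Y)\setminus(\mathbf R\cup\mathbf Y)$, and $\mathbf X$ is an MIS.*

By part (b), the noise that reaches a reward through $\mathbf R$ is independent of what that reward receives from $\mathbf X$. We may therefore replace $\mathbf X$ by an independent copy.

**Proposition 1.** *In every conforming SCM, every policy on $\mathbf W$ has the same mean as some policy on $\mathbf X$.*

We next build a model in which $\mathbf X$ cannot be replaced. A **wire** is a path through $\mathbf R\setminus\mathbf Y$ that ends at a reward and starts at a latent, a removed reward, or a vertex of $\mathbf X$. Its **body** consists of its observed vertices other than the last. We use SCMs of the following form:

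- Each latent is a fair bit.
- Each observed variable outside $\mathbf R\cup\mathbf Y$ is binary and equals $0$ unless intervened on.
- Each vertex of $\mathbf R\setminus\mathbf Y$ holds one bit for every wire containing it, copied from its predecessor on that wire.
- Each reward is $c=\mathbb 1\{N_c\le p_c\}$, where $N_c$ is private uniform noise on $[0,1]$. The **table** $p_c$ is a function of the bits delivered by the wires ending at $c$.

These models conform to $\mathcal G$, and only the family of tables $p$ remains to be chosen. An intervention **cuts** a wire if it targets a vertex of the body. Under a hard intervention, a cut wire delivers a constant and an uncut wire delivers the value of its first vertex. We call $do(\mathbf X=\mathbf 1)$ the **baseline**.

Suppose first that no reward is an ancestor of another. Let each reward be $1$ exactly when its wires from $\mathbf X$ all deliver $1$ and any two of its wires from the same latent agree. The baseline then has mean $\mathbf 1$. If $\mathbf Z$ meets $\mathbf R$, take an earliest removed $v\in\mathbf Z\cap\mathbf R$. The two paths of its type 1 removal are wires by Lemma 1(b), and exactly one is cut, so their reward has mean at most $1/2$. If $\mathbf Z$ misses $\mathbf R$ and omits a vertex of $\mathbf X$, some reward is $0$. If $\mathbf Z$ misses $\mathbf R$ and properly contains $\mathbf X$, it is not an MIS by Lemma 1(c). Thus $\mathbf X$ is a PPOMIS in this case.

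In general, several of these comparisons may have to pass through the same binary reward. We therefore add them one at a time, each too weakly to undo the earlier ones.

**Definition 3.** Let $\mathbf K\subseteq\mathbf R$. A wire is **$\mathbf K$-live** if its body lies in $\mathbf K$. A **challenger** of $\mathbf K$ is either a policy on a set that meets $\mathbf K$, or an operation $do(y=1)$ with $y\in\mathbf K\cap\mathbf Y$. A family of tables with entries in $(0,1)$ **guards** $\mathbf K$ if

(i) the tables depend only on $\mathbf K$-live wires, and

(ii) no challenger of $\mathbf K$ has mean at least the baseline mean.

The operations $do(y=1)$ are not actions available to the learner. They only strengthen the induction hypothesis.

**Lemma 2.** *Some family of tables guards $\mathbf R$.*

Adding a small penalty for zeros arriving from $\mathbf X$ gives the next proposition. The theorem follows immediately from the two propositions.

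**Proposition 2.** *$\mathbf X$ is a PPOMIS.*

**Theorem 1** (Elahi et al., 2026). *A set $\mathbf W\subseteq\mathbf V\setminus\mathbf Y$ is a PPOMIS if and only if $\mathrm{PPOMIS}(\mathcal G_{\overline{\mathbf W}},\mathbf Y)=\mathbf W$.*

All proofs are in Appendix A.

## 4 Conclusion

The characterization rests on two facts about the projection algorithm. Its output can be resampled without changing any expected reward, and its removed vertices can all be made costly to intervene on in a single model. Both facts can be proved on the original graph. We have not revisited the enumeration procedure or the regret bounds of Elahi et al. Like theirs, our construction lets non-reward variables hold several bits, and we leave open whether one bit always suffices.

## A Technical Appendix

### A.1 Proof of Lemma 1

**Parts (a) and (b).** Part (b) holds when $Y$ survives. Otherwise, the first surviving interior vertex of an offending path would be an ancestor of $Y$ confounded with $Y$ in the final graph. Part (b) also holds for a removed reward $Y$ that satisfies (a), since we can extend both paths through $\mathbf R$ to a surviving reward.

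We prove (a) in reverse topological order. The removal of $v$, of either type, names a reward $Y$ strictly below $v$. By induction, $Y$ survives or satisfies (a), so it satisfies (b). For both types it follows that $v$ reaches $Y$ through $\mathbf R$. If $Y$ is removed, we append its path to a surviving reward. This proves (a), and hence (b) for all rewards.

**Part (c).** By definition, $\mathbf X$ consists of the surviving vertices that reach a surviving reward through $\mathbf R$. By (a), these are exactly the surviving parents of $\mathbf R\cup\mathbf Y$. None is a reward, because the parent rule no longer applies. This gives the formula.

For minimality, give each vertex of $\mathbf X$ the constant equation $0$. Make every other variable the AND of its parents, with the empty AND equal to $1$. Under $do(\mathbf X=\mathbf 1)$, all rewards are $1$. An intervention on a proper subset leaves some vertex of $\mathbf X$ at $0$, and this zero propagates through $\mathbf R$ to a reward. ∎

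### A.2 Proof of Proposition 1

Fix an SCM and a policy $\pi$ on $\mathbf W$. Let $\pi'$ be the policy on $\mathbf X$ that draws from the law of $\mathbf X$ under $\pi$.

Fix a reward $Y$. Let $\mathbf B$ consist of $Y$ and the removed vertices that reach $Y$ through $\mathbf R$. Put $\mathbf P=\mathsf{pa}(\mathbf B)\setminus\mathbf B$, and let $\mathbf U_{\mathbf B}$ be the exogenous variables in the equations of $\mathbf B$. The vertices of $\mathbf P$ survive and reach $Y$ through $\mathbf R$, so $\mathbf P\subseteq\mathbf X$ by Lemma 1(a). Neither policy intervenes on $\mathbf B$. Hence $Y$ is the same function of $(\mathbf P,\mathbf U_{\mathbf B})$ under both.

Under $\pi$, the variables $\mathbf P$ are determined by the policy's draw and by the exogenous inputs of the vertices $a\notin\mathbf W$ that belong to $\mathbf P$ or are ancestors of $\mathbf P$ in $\mathcal Q$. Suppose such an $a$ shares an exogenous input with some $b\in\mathbf B$. Then $a=b$ or $a\leftrightarrow b$, so some latent points to both. This latent reaches $Y$ through $\mathbf R$ by way of $b$. It also has a path to $Y$ by way of $a$ and $\mathbf P$, contrary to Lemma 1(b).

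Thus $\mathbf P$ and $\mathbf U_{\mathbf B}$ are independent under $\pi$. By construction, they are independent with the same marginals under $\pi'$. So $Y$ has the same mean under both policies. The policy $\pi'$ does not depend on $Y$, which proves the claim. ∎

### A.3 Proof of Lemma 2

The constant tables $1/2$ guard $\emptyset$. Suppose $p$ guards $\mathbf K\ne\mathbf R$. It suffices to guard a larger subset of $\mathbf R$. Below, "live" means $\mathbf K$-live.

Means are jointly continuous in the tables and the policy, and the challengers form finitely many compact simplices. Hence **condition (ii) for $\mathbf K$ survives every sufficiently small change of the tables**. We will make such a change, so only the new challengers need attention.

Let $v$ be an earliest removed vertex of $\mathbf R\setminus\mathbf K$. Then $\mathbf R_v\subseteq\mathbf K$.

**Removal of type 2.** Following the path from $v$ to its next reward $c$ gives a $(\mathbf K\cup\{v\})$-live wire. Subtract from $p_c$ a small $\theta>0$ times the bit on this wire. No table previously read a wire from $v$. Therefore the only new challenger, $do(v=1)$, lowers the mean of $c$ by $\theta(1-\mathbb E v)>0$. Thus $\mathbf K\cup\{v\}$ is guarded.

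**Removal of type 1.** A *chain* is a sequence of wires, each starting where the previous one ends. By Lemma 1(b), the two paths of the removal split into chains with the same endpoints. The first chain is live. The second contains $v$ in its interior and is not live. Let $s$ be its last non-live wire, $c$ the reward at which $s$ ends, and $S$ the bit that $s$ delivers.

Let $\mathbf D$ consist of $c$ and the rewards reachable from $c$ by live chains. Let $\mathbf A$ consist of $\mathbf D$ and the latents and rewards that have a live chain to $\mathbf D$. The two chains end in $\mathbf D$, so their common latent lies in $\mathbf A$.

*Step 1: Choosing the new wires.* Among chains that start in $\mathbf A$ and end with $s$, choose one with the fewest non-live wires and, subject to that, the fewest wires. Let $\xi\in\mathbf A$ be its start and $F$ its set of non-live wires. By minimality, no two of its consecutive wires meet at a member of $\mathbf A$.

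Let $\mathbf K'$ be the union of $\mathbf K$ and the bodies of the wires in $F$. Then $\mathbf K\subsetneq\mathbf K'\subseteq\mathbf R$. A *new challenger* is a challenger of $\mathbf K'$ but not of $\mathbf K$. It cuts some wire of $F$ and no live wire. It also sets no member of $\mathbf A$, because a reward in $\mathbf K'\setminus\mathbf K$ is a strict ancestor of $c$ and starts no live wire.

Call a wire *readable* if it is live or belongs to $F\setminus\{s\}$. Consider any family of tables $q$ that depends only on readable wires. Every readable wire ending in $\mathbf A$ is live and starts in $\mathbf A$. Hence the members of $\mathbf A$ are functions of the *noise of $\mathbf A$*, meaning its latents and the variables $N_y$ of its rewards. These functions are the same under the baseline and under every new challenger.

**Under a new challenger, $S$ is independent of the noise of $\mathbf A$.** Indeed, this noise could affect $S$ only along a chain from $\mathbf A$ that ends with $s$ and consists of uncut wires that are live or in $F$. Some wire of $F$ is cut, so that chain would have fewer than $|F|$ non-live wires.

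*Step 2: Letting $c$ read $s$.* In the model $q$, let $\Delta$ be the vector of rewards in $\mathbf D$ when $c$ is forced to $1$, minus that vector when $c$ is forced to $0$, with the same noise. In particular, $\Delta_c=1$. For a function $\varphi$ of the live wires into $c$, define the baseline expectations

$$
e=\mathbb E[\varphi\Delta],\qquad g=\mathbb E[S\varphi\Delta].
$$

Replace $q_c$ by $q_c+\theta S\varphi$. None of $S$, $\varphi$, and $\Delta$ involves $N_c$, so the baseline mean on $\mathbf D$ changes by $\theta g$.

Before the replacement, each new challenger had the same mean on $\mathbf D$ as the baseline. Since $\varphi\Delta$ is a function of the noise of $\mathbf A$, Step 1 shows that this mean changes by $\theta te$, where $t$ is the mean of $S$ under that challenger.

It is therefore enough to find $q$ arbitrarily close to $p$, a function $\varphi$, and a vector $\lambda\ge0$ with

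$$
\lambda\cdot e=0,\qquad\lambda\cdot g\ne0. \tag{1}
$$

Given these, take a small $\theta$ with the sign of $\lambda\cdot g$. The baseline then has a strictly larger $\lambda$-weighted mean than every new challenger. The new tables depend only on $\mathbf K'$-live wires, so they guard $\mathbf K'$.

*Step 3: Satisfying (1).* The families $q$ form a cube with $p$ in its interior, and the expectations below are polynomials in their entries. A polynomial that is nonzero somewhere on the cube is nonzero at points arbitrarily close to $p$.

We evaluate at the following point $q^\circ$. If $\xi$ is a reward, make it a fair bit. Make every other reward the OR of its readable wires that start at $\xi$ or at a reward, with the empty OR equal to $0$. Each such reward equals $\xi$ if a readable chain leads to it from $\xi$, and equals $0$ otherwise. In particular, $S=\xi$ under the baseline.

*Case 1: A live chain leads from $\xi$ to $c$.* Let $b$ be the bit on its last wire, and take $\varphi=b-\mathbb E b$. Then $e_c=0$ and $g_c=\operatorname{Cov}(S,b)$. At $q^\circ$ we have $S=b=\xi$, so this covariance is $1/4$. Choose $q$ near $p$ where it is nonzero, and let $\lambda$ be the unit vector at $c$.

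*Case 2: No live chain leads from $\xi$ to $c$.* Since $\xi\in\mathbf A\setminus\mathbf D$, a live chain leads from $\xi$ to some $Y\in\mathbf D\setminus\{c\}$. A live chain also leads from $c$ to $Y$, so $c\in\mathbf K$.

Take $\varphi=1-q_c$. Then $e=\mathbb E[(1-c)\Delta]$ is the change in mean on $\mathbf D$ caused by $do(c=1)$, and $e_c>0$ for $q$ near $p$. At $q=p$, this challenger of $\mathbf K$ changes no reward outside $\mathbf D$. By (ii), $e$ has a negative coordinate at $p$, and hence also near $p$.

At $q^\circ$ we have $c=0$, because every readable chain into $c$ is live. Thus $\varphi=1$ and $\Delta_Y=1-\xi$, which gives

$$
e_cg_Y-e_Yg_c=1\cdot0-\tfrac12\cdot\tfrac12\ne0.
$$

Choose $q$ near $p$ where this determinant is nonzero. Then $g$ is not a multiple of $e$, so $\lambda\mapsto\lambda\cdot g$ is not identically zero on $e^\perp$. Since $e$ has coordinates of both signs, the strictly positive vectors form a nonempty relatively open subset of $e^\perp$. One of them satisfies (1). ∎

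### A.4 Proof of Proposition 2

By Lemma 1(c), $\mathbf X$ is an MIS. Take tables that guard $\mathbf R$. Lower each table by a small $\theta>0$ whenever one of its wires from $\mathbf X$ delivers $0$. The baseline mean is unchanged and condition (ii) persists. It remains to consider a policy on an MIS $\mathbf Z\ne\mathbf X$ that misses $\mathbf R$.

If $\mathbf Z\supseteq\mathbf X$, Lemma 1(c) shows that in every SCM an intervention on $\mathbf Z$ gives the same rewards as its restriction to $\mathbf X$. This contradicts minimality. So some vertex of $\mathbf X$ lies outside $\mathbf Z$. It starts an uncut wire, which delivers $0$ and triggers a penalty.

Let $c$ be the first reward, in a topological order, that is penalized with positive probability. No $\mathbf R$-live wire is cut, and earlier rewards are almost surely unpenalized. Hence the $\mathbf R$-live inputs of $c$ have their baseline law, and the penalty puts the mean of $c$ strictly below its baseline value. The baseline therefore satisfies Definition 2. ∎

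**Remark.** Our equations may ignore some of their arguments. If conformity is taken to require that every edge be used, let each variable, with a small independent probability, output the parity of all bits of its observed and latent parents. By the same continuity argument, the conclusions here and in Lemma 1(c) persist.

### A.5 Proof of Theorem 1

Let $\mathbf X=\mathrm{PPOMIS}(\mathcal G_{\overline{\mathbf W}},\mathbf Y)$.

**(If part).** If $\mathbf X=\mathbf W$, then $\mathbf W$ is a PPOMIS by Proposition 2.

**(Only if part).** If $\mathbf X\ne\mathbf W$, then $\mathbf X$ is an MIS other than $\mathbf W$ by Lemma 1(c). By Proposition 1, in every conforming SCM each policy on $\mathbf W$ is matched by a policy on $\mathbf X$. Hence $\mathbf W$ is not a PPOMIS. ∎
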